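# Quasi-Optimal Tight Frames for Fixed Multi-Tubal Rank in Polynomial Time and Tensor Completion with Unknown Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality of a low tubal rank model depends on the transform applied along the tubes, and existing methods for learning it are local. Multi-tubal rank asks for low rank along several modes at once. We show that this makes approximate global optimization of the transforms tractable. Let $\eta_u$ be the least squared error of a tubal rank $r_u$ approximation along mode $u$, over all unitary and tight-frame transforms. For fixed ranks and fixed $\varepsilon>0$, we give a randomized polynomial time algorithm which, for every third order tensor $\mathcal A$, returns a tight frame of redundancy $O(\varepsilon^{-2})$ with expected squared error at most $\eta_u+\min_{v\ne u}\eta_v+\varepsilon\|\mathcal A\|_F^2$. Hence the equally weighted multi-tubal factorization objective can be minimized over these transforms within a factor $2$, plus the additive term. Under the randomized exponential time hypothesis, the coefficient of $\min_{v\neq u}\eta_v$ cannot be lowered. As an application, an incoherent $n\times n\times n$ tensor with unknown transforms is completed from $O(\log n)$ random slices, with expected squared error at most $9(\eta_1+\eta_2)+\varepsilon\|\mathcal A\|_F^2$. The exponents in the running times grow with the ranks and with $1/\varepsilon$.

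## 1 Introduction

Low rank models of a third order tensor $\mathcal A\in\mathbb C^{n_1\times n_2\times n_3}$ are usually built on the CP decomposition, the Tucker decomposition or the tensor singular value decomposition (t-SVD) [1]. The t-SVD applies the discrete Fourier transform (DFT) along the third mode and factorizes the resulting slices. The largest rank of these slices is the tubal rank. Incoherent tensors of low tubal rank can be completed from random entries [2].

Tubal rank singles out one mode. Yu, Zhang and Huang [3] use the tubal ranks $(r_1,r_2,r_3)$ along all three modes, called the multi-tubal rank; see also the N-tubal rank of [4]. Up to scaling and regularization, their completion model is based on the objective
$$\min_{\mathcal X_u,\mathcal Y_u}\ \sum_{u=1}^3\alpha_u\|\mathcal X_u*_u\mathcal Y_u-\mathcal A\|_F^2,\qquad \alpha_u\ge0,\quad \sum_u\alpha_u=1,\tag{1}$$
where $*_u$ is the t-product along mode $u$ and the inner dimension of the $u$th product is $r_u$.

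The DFT in (1) is only one possible choice. Other invertible transforms define similar products [5], unitary ones retain the Eckart–Young theorem [6], and both unitary transforms [7] and redundant tight frames [8] are used for completion. Let $E_u(\mathcal A;L,r)$ be the squared error made by applying $L$ along mode $u$ and truncating every slice to rank $r$. Choosing the transforms in (1) from the data leads to
$$\mathrm{OPT}:=\inf_{L_u^*L_u=I}\ \sum_{u=1}^3\alpha_uE_u(\mathcal A;L_u,r_u).\tag{2}$$

For one mode and square orthogonal $L$, Newman and Keegan [9] treat this problem by Riemannian gradient descent. Kong, Lu and Lin [10] learn the transform within a completion model. These methods do not bound the error attained in terms of the global optimum. Global guarantees are known for the special case of noisy orthogonally decomposable tensors with equal weights [11, 12].

In this paper we prove a global guarantee for arbitrary tensors. Write $\eta_u=\inf_LE_u(\mathcal A;L,r_u)$. For fixed ranks and fixed $\varepsilon\in(0,1]$, a randomized polynomial time algorithm finds tight frames $L_u$ with $\lceil100n_u/\varepsilon^2\rceil$ rows such that
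$$\mathbb E\,E_u(\mathcal A;L_u,r_u)\le\eta_u+\min_{v\ne u}\eta_v+\varepsilon\|\mathcal A\|_F^2.\tag{3}$$
No genericity, incoherence or conditioning is assumed. With equal weights, this solves (2) with expected value at most $2\,\mathrm{OPT}+\varepsilon\|\mathcal A\|_F^2$.

Although (2) separates into three problems, the modes help each other. The mere existence of a good transform in one mode makes a good transform in another mode computable. This help is needed: under the randomized exponential time hypothesis (ETH), the coefficient $1$ of the second term in (3) is best possible. Thus multi-tubal rank has a computational advantage over tubal rank.

We also show that, for fixed ranks, accuracy and incoherence, $O(\log n)$ random slices suffice for approximate completion when the transforms are unknown. Earlier completion methods based on a few slices include [13, 14], which assume a low CP rank decomposition. All our results are theoretical. The exponents in the running times are large, and the computed transforms are not square.

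Several ingredients come from quantum information. The Gram matrix $\sum_i\operatorname{vec}(A_1^{(i)})\operatorname{vec}(A_1^{(i)})^*$ of the horizontal slices is separable exactly when $\eta_1=0$ at rank one. Hayashi and Chen [15] showed that exact separability simplifies when a second marginal is separable. Our spectral estimate is related to [16, 17]. Covering nets were used for separability problems by Brandão and Harrow [18], and random contractions for tensor decomposition in [11, 12]. The recent polynomial time separability tests [19, 20] have constant accuracy in the Frobenius norm of the Gram matrix. That norm is only $n^{-1/2}$ for a unit tensor with $n$ equal orthogonal components, so those tests do not reach the scale of (3).

Section 2 gives the definitions and relates multi-tubal approximation to the spectra of the unfoldings. Section 3 presents the algorithm and proves (3). Section 4 treats completion, and Section 5 proves sharpness.

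## 2 Multi-tubal rank with learned transforms: definition and motivation

Put $n=\max\{n_1,n_2,n_3\}$. As in [3], $A_1^{(i)}$, $A_2^{(j)}$ and $A_3^{(k)}$ are the horizontal, lateral and frontal slices of $\mathcal A$, and $\times_u$ is the mode-$u$ product. We abbreviate $A^{(k)}=A_3^{(k)}$. For $x\in\mathbb C^{n_1}$ let $A[x]=\sum_i\bar x_iA_1^{(i)}$. Then
$$b^TA[x]=(x^*A^{(k)}b)_{k=1}^{n_3},\qquad b\in\mathbb C^{n_2}.\tag{4}$$
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_*$ the nuclear norm. For a matrix $M$, let $\tau_r(M)=\sum_{a>r}\sigma_a(M)^2$. This is its squared Frobenius distance to the matrices of rank at most $r$.

### 2.1 Transforms and truncation errors

**Definition 2.1 (Transform).** A transform for mode $u$ is a matrix $L\in\mathbb C^{N\times n_u}$ with $L^*L=I$, where $N\ge n_u$ is arbitrary. Thus its rows $x_l^*$ form a tight frame: $\sum_lx_lx_l^*=I$.

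**Definition 2.2 (Truncation error).** For an integer $r\ge1$, let
$$E_u(\mathcal A;L,r)=\sum_{l=1}^N\tau_r\big((\mathcal A\times_uL)_u^{(l)}\big),\qquad \eta_u(\mathcal A;r)=\inf_LE_u(\mathcal A;L,r).$$

In particular, $E_1(\mathcal A;L,r)=\sum_l\tau_r(A[x_l])\le\|\mathcal A\|_F^2$. For the normalized DFT, $E_u$ is the minimum of the $u$th squared norm in (1).

Let $\mathcal S$ be obtained by truncating the SVD of each slice of $\mathcal A\times_uL$. Since $\|L^*\|=1$,
$$\|\mathcal A-\mathcal S\times_uL^*\|_F^2\le E_u(\mathcal A;L,r).\tag{5}$$

### 2.2 Motivation: the spectra of the unfoldings

In [3], multi-tubal rank is bounded by Tucker rank. We need a relation in the other direction: a small error along mode 2 restricts how the spectra of two unfoldings can be coupled. The first lemma is a form of the inequality for Schmidt number in [16].

**Lemma 2.1.** *Suppose that $S_1,\dots,S_N$ are matrices of the same size and of rank at most $s$, and that $\sum_l|c_l|^2\le1$. Then*
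$$\Big\|\sum_lc_lS_l\Big\|_F^2\le s\Big\|\sum_lS_lS_l^*\Big\|.$$

**Proof.** A square matrix $X$ of rank at most $s$ satisfies $|\operatorname{tr}X|^2\le s\|X\|_F^2$. Hence, for $\|Z\|_F=1$,
$$\Big|\sum_lc_l\operatorname{tr}(Z^*S_l)\Big|^2\le s\sum_l\|Z^*S_l\|_F^2\le s\Big\|\sum_lS_lS_l^*\Big\|.$$
Maximizing over $Z$ gives the result. ∎

Let $R\succeq\sum_kA^{(k)}A^{(k)*}$ and $D\succeq0$ be Hermitian matrices of orders $n_1$ and $n_2$, and let $K>0$. For $t\in\mathbb Z$, let $P_t$ be the spectral projector of $R$ for $[2^t,2^{t+1})$, and let $Q_t$ be that of $D$ for $[0,K2^t]$. Define a tensor $\mathcal B_K$ and matrices $V_K^{(k)}$ by
$$B_K^{(k)}=\sum_tP_tA^{(k)}Q_t,\qquad V_K^{(k)}=R^{-1/2}B_K^{(k)}.\tag{6}$$
Negative powers of $R$ are taken on its range, so $B_K^{(k)}=R^{1/2}V_K^{(k)}$. For $K\ge1$ put
$$W^{(k)}=V_K^{(k)}-V_{1/K}^{(k)}.\tag{7}$$

**Theorem 2.1.** *The following statements hold.*

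(i) *For every $s\ge1$,*
$$\|\mathcal A-\mathcal B_K\|_F\le\sqrt{\eta_2(\mathcal A;s)}+\sqrt{2s\operatorname{tr}(D)/K}.$$

(ii) *If $w_k\ge0$ and $\sum_kw_kA^{(k)*}A^{(k)}\preceq D$, then $\sum_kw_kV_K^{(k)*}V_K^{(k)}\preceq2KI$. For $K\ge1$, the same holds with $W^{(k)}$ in place of $V_K^{(k)}$.*

(iii) *For $K\ge1$, $\sum_kW^{(k)}W^{(k)*}\preceq2KI$.*

**Proof.** (i) Fix a transform $L$ for mode 2. Let $S_l\in\mathbb C^{n_1\times n_3}$ be the rank $s$ SVD truncations of the lateral slices of $\mathcal A\times_2L$. Let $\mathcal S$ be the tensor they form, and put $\mathcal C=\mathcal S\times_2L^*$. Truncating a matrix $M$ decreases $MM^*$ in the semidefinite order, so $\sum_lS_lS_l^*\preceq R$.

Let $\mathscr P$ act on each frontal slice by $X\mapsto\sum_tP_tX(I-Q_t)$. It is an orthogonal projection, and $\mathscr P\mathcal A=\mathcal A-\mathcal B_K$. Let $b_j$ be an orthonormal eigenbasis of $D$, with eigenvalues $\beta_j$. Put
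$$G_j=\sum_{t:\,K2^t<\beta_j}P_t.$$
Then $(\mathscr P\mathcal C)^{(k)}b_j=G_jC^{(k)}b_j$ and $\|G_jRG_j\|\le2\beta_j/K$.

The matrix with columns $C^{(k)}b_j$ equals $\sum_lc_lS_l$, where $c=\bar Lb_j$ is a unit vector. Lemma 2.1, applied to the matrices $G_jS_l$, gives
$$\sum_k\|G_jC^{(k)}b_j\|^2\le2s\beta_j/K.$$
Summing over $j$ yields $\|\mathscr P\mathcal C\|_F^2\le2s\operatorname{tr}(D)/K$. By (5), $\|\mathscr P(\mathcal A-\mathcal C)\|_F^2\le E_2(\mathcal A;L,s)$. Apply the triangle inequality and take the infimum over $L$.

(ii) Since the $P_t$ are mutually orthogonal,
$$V_K^{(k)*}V_K^{(k)}=\sum_tQ_tA^{(k)*}P_tR^{-1}P_tA^{(k)}Q_t\preceq\sum_t2^{-t}Q_tA^{(k)*}A^{(k)}Q_t.$$
The weighted sum is therefore at most $\sum_t2^{-t}Q_tDQ_t$. On an eigenvector of $D$ with eigenvalue $\beta>0$, this matrix acts by
$$\beta\sum_{t:\,2^t\ge\beta/K}2^{-t}\le2K.$$
For $W^{(k)}$, repeat the argument with $Q_t$ replaced by the spectral projector $Q_t'\preceq Q_t$ of $D$ for $(2^t/K,K2^t]$.

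(iii) A number belongs to at most $2\log_2K+1\le2K$ of these intervals. By the Cauchy–Schwarz inequality in an eigenbasis of $D$, any row vectors $z_t$ satisfy $\|\sum_tz_tQ_t'\|^2\le2K\sum_t\|z_t\|^2$. Consequently,
$$\sum_k\|y^*W^{(k)}\|^2\le2K\sum_{t,k}\|y^*R^{-1/2}P_tA^{(k)}\|^2\le2K\sum_t\|P_ty\|^2\le2K\|y\|^2.\qquad∎$$

The tensor $\mathcal B_K$ is computed without knowing a good transform for mode 2. The bounds in (ii) and (iii) depend on neither the dimensions nor the condition numbers.

## 3 Transform learning problem based on multi-tubal rank

We first describe the method and then bound its error. By symmetry, it suffices to learn the transform of mode 1 at rank $r$, with mode 2 at rank $s$ as the helping mode. We normalize $\|\mathcal A\|_F=1$.

### 3.1 A dictionary based semidefinite method

For a subspace $Y$ of row vectors in $\mathbb C^{n_3}$, let $v\mapsto v\Pi_Y$ be the orthogonal projection onto $Y$. Define $H_Y\succeq0$ by
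$$x^*H_Yx=\|A[x](I-\Pi_Y)\|_F^2.$$
Given a finite list $\mathscr Y$ of subspaces of dimension at most $r$, consider
$$\min\ \sum_{Y\in\mathscr Y}\operatorname{tr}(H_YZ_Y),\quad\text{s.t.}\quad Z_Y\succeq0,\quad\sum_{Y\in\mathscr Y}Z_Y=I.\tag{8}$$
Write each matrix $Z_Y$ of a feasible point as a sum of matrices $xx^*$. The rows $x^*$ then form a transform $L_0$. Since $\tau_r(A[x])\le x^*H_Yx$, its error $E_1(\mathcal A;L_0,r)$ is at most the objective value.

It remains to find a good list of polynomial size. A net of all subspaces is exponentially large. We instead take
$$R=\sum_kA^{(k)}A^{(k)*},\qquad D=\sum_kA^{(k)*}A^{(k)}$$
in (6) and (7), so that both traces are $1$, and draw spanning vectors from the symmetric convex set
$$\Gamma=\operatorname{conv}\{(y^*W^{(k)}b)_k:\ \|y\|\le1,\ \|b\|\le1\}\subset\mathbb C^{n_3}.$$
For $\varepsilon\in(0,1]$, the parameters are
$$\theta=\frac\varepsilon{10},\quad K=\frac{2\max\{r,s\}}{\theta^2},\quad\delta=\frac{\theta}{\sqrt{5r}},\quad w=\sqrt{8K\log(2n)},\quad\sigma=\frac{\delta^2}{4w},$$
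$$J=\big\lceil2e^{K/\sigma^2}\log(2K/\delta^2)\big\rceil,\qquad N=\lceil n_1/\theta^2\rceil.$$

---
**Algorithm 3.1** Multi-Tubal Transform Learning (MTTL)

**Input:** $\mathcal A$, ranks $r,s$, accuracy $\varepsilon$.

1. Compute the matrices $W^{(k)}$.
2. Draw $J$ independent standard Gaussian vectors $g$ in $\mathbb C^{n_3}=\mathbb R^{2n_3}$. For each, compute the Euclidean projection of $\sigma g$ onto $\Gamma$ to within distance $\delta$. Let the dictionary $\mathscr D$ consist of these points and $0$.
3. Let $\mathscr Y$ be the list of subspaces spanned by at most $r$ elements of $\mathscr D$. Find a feasible point of (8) within $\theta$ of the optimal value, and form $L_0$.
4. Draw $N$ rows of $L_0$ independently, choosing $x^*$ with probability $\|x\|^2/n_1$. Rescale each to length $\sqrt{n_1/N}$, and stack them into $\widetilde L$.
5. Compute a polar decomposition $\widetilde L=L(\widetilde L^*\widetilde L)^{1/2}$ with $L^*L=I$.

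**Output:** $L\in\mathbb C^{N\times n_1}$.

---

**Remark 3.1.** We count real arithmetic operations and allow Gaussian samples and spectral decompositions at polynomial cost. Step 2 is a least squares problem over a nuclear norm ball. Problem (8) is bounded and has the strictly feasible point $Z_Y=I/|\mathscr Y|$. Both can be solved to the stated accuracy in time polynomial in their size. In finite precision, Theorem 2.1 allows $R$ and $D$ to be replaced by close upper bounds with known rational eigendecompositions, so no spectral gap is needed.

### 3.2 Error analysis

We use the following inequality [21, Theorem 4.1.1]. If $M_a$ are $n_1\times n_2$ matrices and the $\xi_a$ are independent real standard Gaussian variables, or independent random signs, then
$$\mathbb E\Big\|\sum_a\xi_aM_a\Big\|\le\sqrt{2v\log(n_1+n_2)},\qquad v=\max\Big\{\Big\|\sum_aM_aM_a^*\Big\|,\Big\|\sum_aM_a^*M_a\Big\|\Big\}.\tag{9}$$
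The Gaussian shift in the next proof is the one used for the dual Sudakov inequality [22, Section 3.3].

**Lemma 3.1.** *Every fixed $v\in\Gamma$ satisfies $\mathbb E\operatorname{dist}(v,\mathscr D)^2\le5\delta^2$.*

**Proof.** By Theorem 2.1(ii), $\|v\|^2\le2K$. With the real inner product on $\mathbb C^{n_3}$, the support function of $\Gamma$ is
$$\varphi(g)=\Big\|\sum_k\bar g_kW^{(k)}\Big\|.$$
By Theorem 2.1(ii) and (iii), this Gaussian series has variance parameter at most $4K$. Hence $\mathbb E\varphi(g)\le w$ by (9). The symmetric set $C=\{\varphi\le2w\}$ therefore has Gaussian measure $\gamma(C)\ge1/2$.

Let $\hat v$ be the exact projection of $\sigma g$ onto $\Gamma$. Its optimality condition gives
$$\|\hat v-v\|^2\le\langle\sigma g-v,\hat v-v\rangle\le2\sigma\,\varphi(g-v/\sigma).$$
Thus $\|\hat v-v\|\le\delta$ whenever $g\in C+v/\sigma$. By symmetry of $C$,
$$\gamma(C+v/\sigma)=e^{-\|v\|^2/(2\sigma^2)}\int_C\cosh\langle z,v/\sigma\rangle\,d\gamma(z)\ge\tfrac12e^{-K/\sigma^2}.$$
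So, except with probability $\delta^2/(2K)$, one of the $J$ computed points is within $2\delta$ of $v$. On the exceptional event we use $0\in\mathscr D$. The expectation is at most $4\delta^2+\delta^2$. ∎

**Lemma 3.2.** *Conditionally on $L_0$, the output satisfies $\mathbb E\,E_1(\mathcal A;L,r)\le E_1(\mathcal A;L_0,r)+2\theta+\theta^2$.*

**Proof.** The function $\tau_r$ is homogeneous of degree two. Hence the sum of $\tau_r$ over the horizontal slices of $\mathcal A\times_1\widetilde L$ has expectation $E_1(\mathcal A;L_0,r)$.

The matrix $S=\widetilde L^*\widetilde L$ is an average of $N$ independent matrices with mean $I$ and second moment $n_1I$. Therefore $\mathbb E(I-S)^2=\frac{n_1-1}NI\preceq\theta^2I$, and
$$\mathbb E\|\mathcal A\times_1(L-\widetilde L)\|_F^2=\mathbb E\operatorname{tr}\big((I-S^{1/2})^2R\big)\le\mathbb E\operatorname{tr}\big((I-S)^2R\big)\le\theta^2.$$
The distance to the set of tensors whose horizontal slices have rank at most $r$ is $1$-Lipschitz. Minkowski's inequality now gives
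$$\mathbb E\,E_1(\mathcal A;L,r)\le\big(\sqrt{E_1(\mathcal A;L_0,r)}+\theta\big)^2.$$
Finally, use $E_1(\mathcal A;L_0,r)\le1$. ∎

**Theorem 3.1.** *For every tensor $\mathcal A$, all $r,s\ge1$ and $\varepsilon\in(0,1]$, MTTL returns a transform $L$ with $\lceil100n_1/\varepsilon^2\rceil$ rows such that*
$$\mathbb E\,E_1(\mathcal A;L,r)\le\eta_1(\mathcal A;r)+\eta_2(\mathcal A;s)+\varepsilon\|\mathcal A\|_F^2.$$
*Its running time is $(2n)^{O(r^3\max\{r,s\}^2\varepsilon^{-8})}$.*

**Proof.** We have $K/\sigma^2=128K^2\delta^{-4}\log(2n)$ and $|\mathscr Y|\le(J+1)^r$. This gives the running time.

Fix any transform $L^\circ$, with rows $x_l^*$. Put $y_l=R^{1/2}x_l$, so that $\sum_l\|y_l\|^2=1$. Let $b_{l1},\dots,b_{ln_2}$ be the conjugates of the left singular vectors of $A[x_l]$, in decreasing order of the singular values. Below, $a$ ranges over $1\le a\le\min\{r,n_2\}$. By (4), (6) and (7),
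$$b_{la}^TA[x_l]=b_{la}^T(A-B_K)[x_l]+\big(y_l^*V_{1/K}^{(k)}b_{la}\big)_k+\|y_l\|v_{la}\tag{10}$$
for some $v_{la}\in\Gamma$ that do not depend on $\mathscr D$.

Let $d_{la}\in\mathscr D$ be nearest to $v_{la}$, and put $Y_l=\operatorname{span}_a\{d_{la}\}$. The matrices $Z_Y=\sum_{l:Y_l=Y}x_lx_l^*$ are feasible for (8). We evaluate $\|A[x_l](I-\Pi_{Y_l})\|_F^2$ in the basis $b_{l1},\dots,b_{ln_2}$. The indices beyond $r$ contribute at most $\tau_r(A[x_l])$. Hence the optimal value of (8) is at most
$$E_1(\mathcal A;L^\circ,r)+F,\qquad F=\sum_{l,a}\big\|b_{la}^TA[x_l]-\|y_l\|d_{la}\big\|^2.$$

The three terms of (10) are controlled by Theorem 2.1(i), Theorem 2.1(ii) with $1/K$ in place of $K$, and Lemma 3.1:
$$\sum_{l,a}\|b_{la}^T(A-B_K)[x_l]\|^2\le\|\mathcal A-\mathcal B_K\|_F^2\le\big(\sqrt{\eta_2(\mathcal A;s)}+\theta\big)^2,$$
$$\sum_{l,a,k}|y_l^*V_{1/K}^{(k)}b_{la}|^2\le\frac{2r}K\le\theta^2,$$
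$$\mathbb E\sum_{l,a}\|y_l\|^2\|v_{la}-d_{la}\|^2\le5r\delta^2=\theta^2.$$
By Minkowski's inequality,
$$\mathbb EF\le\big(\sqrt{\eta_2(\mathcal A;s)}+3\theta\big)^2\le\eta_2(\mathcal A;s)+6\theta+9\theta^2.$$
Take the infimum over $L^\circ$, add the error $\theta$ of Step 3, and apply Lemma 3.2. The total additive error is at most $9\theta+10\theta^2\le\varepsilon$. ∎

Running MTTL with each of the two helping modes and keeping the better output gives (3).

**Theorem 3.2.** *Fix $r_1,r_2,r_3$, $\varepsilon\in(0,1]$ and weights with $\alpha_{\max}=\max_u\alpha_u<1$. For every $\mathcal A$, transforms $L_u$ with $\lceil100n_u/\varepsilon^2\rceil$ rows can be computed in randomized polynomial time such that*
$$\mathbb E\sum_u\alpha_uE_u(\mathcal A;L_u,r_u)\le\max\Big\{2,\frac1{1-\alpha_{\max}}\Big\}\,\mathrm{OPT}+\varepsilon\|\mathcal A\|_F^2.$$

**Proof.** Number the modes so that $\eta_1\le\eta_2\le\eta_3$. By (3), the expectation is at most $\mathrm{OPT}+X+\varepsilon\|\mathcal A\|_F^2$, where $X=\alpha_1\eta_2+(1-\alpha_1)\eta_1$. Also,
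$$\mathrm{OPT}\ge\alpha_1\eta_1+(1-\alpha_1)\eta_2.$$
If $\alpha_1\le1/2$, then $\mathrm{OPT}-X\ge(1-2\alpha_1)(\eta_2-\eta_1)\ge0$. Otherwise, comparing coefficients gives $X\le\frac{\alpha_1}{1-\alpha_1}\mathrm{OPT}$. ∎

**Remark 3.2.** The error of a transform is computable and is at most $\|\mathcal A\|_F^2$. By Markov's inequality, the best of $\lceil\varepsilon^{-1}\log(1/p)\rceil$ runs satisfies the bounds above, with $2\varepsilon$ in place of $\varepsilon$, with probability at least $1-p$.

## 4 Tensor completion with unknown transforms

We now observe only a few frontal and lateral slices. As in matrix completion, the data must not be concentrated on exceptional slices.

**Definition 4.1 (Incoherence).** The tensor $\mathcal A$ is $\mu$-incoherent if there are $D,D'\succeq0$, each of trace at most $\mu\|\mathcal A\|_F^2$, such that
$$n_3A_3^{(k)*}A_3^{(k)}\preceq D\quad\text{and}\quad n_2A_2^{(j)}A_2^{(j)*}\preceq D'\qquad\text{for all }j,k.$$

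For example, let $\mathcal A=\sum_{i=1}^n\lambda_i\,a_i\circ b_i\circ c_i$, with three orthonormal bases and arbitrary weights. If all entries of the $b_i$ and $c_i$ have squared modulus at most $\mu/n$, then $\mathcal A$ is $\mu$-incoherent.

The algorithm does not need $D$ or $D'$. In this section put
$$\theta=\varepsilon/60,\qquad q=\lceil C\mu^2r^2s^2\theta^{-8}\log(2n)\rceil,\qquad q'=\lceil\mu r/\theta\rceil,$$
where $C$ is a sufficiently large absolute constant.

---
**Algorithm 4.1** Completion with Learned Transforms (MTTL-C)

**Input:** the slices $A_3^{(k_1)},\dots,A_3^{(k_q)}$ and $A_2^{(j_1)},\dots,A_2^{(j_{q'})}$, with independent uniform indices.

1. Let $\mathcal A^\sharp$ have the $q$ frontal slices $\sqrt{n_3/q}\,A^{(k_c)}$. Run MTTL on $\mathcal A^\sharp$ with ranks $r,s$ and accuracy $\theta^2$. Let $L$ be the output, with rows $x_l^*$.
2. Let $\Pi_l$ be the orthogonal projector onto $\min\{r,n_2\}$ leading left singular vectors of $A^\sharp[x_l]$.
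3. Let $\mathcal S$ have the horizontal slices $S_l=\frac{n_2}{q'}\sum_{c=1}^{q'}\Pi_le_{j_c}\,x_l^*A_2^{(j_c)}$, where $e_j$ is the $j$th coordinate vector.

**Output:** $\widehat{\mathcal A}=\mathcal S\times_1L^*$.

---

**Theorem 4.1.** *Suppose that $\mathcal A$ is $\mu$-incoherent and $\varepsilon\in(0,1]$. Then*
$$\mathbb E\|\widehat{\mathcal A}-\mathcal A\|_F^2\le9\big(\eta_1(\mathcal A;r)+\eta_2(\mathcal A;s)\big)+\varepsilon\|\mathcal A\|_F^2.$$
*For fixed $r,s,\varepsilon$, the algorithm reads $O(\mu^2n^2\log(2n))$ entries and runs in time polynomial in $n$ and $\mu$.*

**Proof.** The costs follow from the choice of $q,q'$ and Theorem 3.1. Let $\|\mathcal A\|_F=1$, which forces $\mu\ge1$. Put $\eta=\eta_1(\mathcal A;r)+\eta_2(\mathcal A;s)\le2$.

For any tensor $\mathcal X$ with first dimensions $n_1,n_2$, define the seminorm
$$\Phi(\mathcal X)=\Big(\sum_l\|(I-\Pi_l)X[x_l]\|_F^2\Big)^{1/2}\le\|\mathcal X\|_F.$$
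Since $\|L^*\|=1$ and $S_l=\Pi_lS_l$,
$$\|\widehat{\mathcal A}-\mathcal A\|_F^2\le\Phi(\mathcal A)^2+\sum_l\|S_l-\Pi_lA[x_l]\|_F^2.\tag{11}$$
Given $L$ and the $\Pi_l$, each $S_l$ is an average of independent unbiased estimates of $\Pi_lA[x_l]$. The expectation of the last sum is therefore at most
$$\frac{n_2}{q'}\sum_{l,j}\|\Pi_le_j\|^2\|x_l^*A_2^{(j)}\|^2\le\frac r{q'}\sum_lx_l^*D'x_l\le\theta.\tag{12}$$

It remains to bound $\Phi(\mathcal A)$. The sampling map $\mathcal X\mapsto\mathcal X^\sharp$ preserves squared norms in expectation. It commutes with transforms in modes 1 and 2 and does not increase the ranks of their slices. Thus it does not increase $\eta_1$ or $\eta_2$ in expectation. Theorem 3.1 gives
$$\mathbb E\Phi(\mathcal A^\sharp)^2\le\eta+\theta^2.\tag{13}$$

Because $\Phi$ depends on the sample, we need a uniform estimate to pass from $\mathcal A^\sharp$ to $\mathcal A$. Apply Theorem 2.1 with $R=\sum_kA^{(k)}A^{(k)*}$, the matrix $D$ of Definition 4.1, and $K=2\mu s/\theta^2$. The tensor $\mathcal B=\mathcal B_K$ and the matrices $M_k=\sqrt{n_3}\,V_K^{(k)}$ satisfy
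$$\|\mathcal A-\mathcal B\|_F\le\sqrt\eta+\theta,\qquad\|M_k\|^2\le2K.\tag{14}$$
Put
$$\Delta_0=\sup_{\|y\|,\|b\|\le1}\Big(\frac1q\sum_{c=1}^q|y^*M_{k_c}b|^2-\frac1{n_3}\sum_k|y^*M_kb|^2\Big)\ge0.$$

Split each squared modulus into the squares of its real and imaginary parts. The two resulting function classes coincide, since $y$ may be multiplied by a phase. We use two standard facts [23, Lemmas 26.2 and 26.9]. The expected one-sided uniform deviation is at most twice the Rademacher average. Composition with a $\Lambda$-Lipschitz function multiplies that average by at most $\Lambda$.

Here $t\mapsto t^2$ is $2\sqrt{2K}$-Lipschitz on the relevant interval. With independent signs $\xi_c$, inequality (9) yields
$$\mathbb E\Delta_0\le\frac{8\sqrt{2K}}q\,\mathbb E\Big\|\sum_c\xi_cM_{k_c}\Big\|\le16K\sqrt{\frac{2\log(2n)}q}.$$

Now $\Phi(\mathcal X)^2=\|\mathcal X\|_F^2-\sum_l\|\Pi_lX[x_l]\|_F^2$. Each $\Pi_l$ has rank at most $r$, and $\sum_l\|R^{1/2}x_l\|^2=1$. By (4), for every possible choice of $L$ and the $\Pi_l$,
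$$\Phi(\mathcal B)^2-\Phi(\mathcal B^\sharp)^2\le\Delta:=\big|\|\mathcal B\|_F^2-\|\mathcal B^\sharp\|_F^2\big|+r\Delta_0.$$
We have $n_3\|B^{(k)}\|_F^2\le n_3\|A^{(k)}\|_F^2\le\mu$, so the variance of $\|\mathcal B^\sharp\|_F^2$ is at most $\mu/q$. The choice of $q$ therefore gives $\mathbb E\Delta\le\theta^2$. By the triangle inequality,
$$\Phi(\mathcal A)\le\|\mathcal A-\mathcal B\|_F+\sqrt\Delta+\|(\mathcal A-\mathcal B)^\sharp\|_F+\Phi(\mathcal A^\sharp).$$
Minkowski's inequality, (13) and (14) imply
$$\mathbb E\Phi(\mathcal A)^2\le(3\sqrt\eta+4\theta)^2\le9\eta+50\theta.$$
Together with (11) and (12), this proves the theorem. ∎

In the example after Definition 4.1, the basis $a_i$ alone has $n^2$ real parameters. For fixed $\mu,r,s,\varepsilon$, the number of entries read exceeds this count by only a logarithmic factor.

## 5 Sharpness of the error bound

Randomized ETH states that 3SAT with $m_0$ clauses has no bounded-error algorithm running in time $2^{o(m_0)}$ [24]. We use it to show that the second term in (3) is necessary. The reduction combines the tests of Chen and Drucker [25] and of Harrow and Montanaro [26] with secret sharing in the manner of [27]. Two published results are used.

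**(P1) Gap 3SAT** [28, 29]. There are constants $\gamma>0$ and $d$, and a polynomial time reduction from 3SAT with $m_0$ clauses to 3SAT with $m=m_0(\log m_0)^{O(1)}$ clauses, with the following properties. Each clause has three distinct variables, and each variable occurs at most $d$ times. Satisfiability is preserved. In the unsatisfiable case, every assignment violates at least $\gamma m$ clauses.

**(P2) Product test** [26, Theorem 1 and Lemmas 2, 6, 7]. For an operator $M\succeq0$ on $\mathbb H\otimes\mathbb H$, let $\omega(M)$ be the maximum of $z^*Mz$ over unit vectors $z=\xi\otimes\xi'$. Call $M$ separable if it is a sum of Kronecker products of positive semidefinite matrices. In that case $\omega(M^{\otimes\ell})\le\omega(M)^\ell$ on $\mathbb H^{\otimes\ell}\otimes\mathbb H^{\otimes\ell}$.

Suppose that $\mathbb H$ is a tensor product of $h$ spaces, called registers. Let $M_3$ project onto the vectors that are invariant under swapping each register with its copy. Then $M_3$ is separable. Suppose also that the largest squared overlap of a unit vector $\xi$ with a unit vector $\phi_1\otimes\dots\otimes\phi_h$ is $1-\zeta$. Then every unit $\xi'$ satisfies
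$$(\xi\otimes\xi')^*M_3(\xi\otimes\xi')\le1-11\zeta/1024.$$

**Lemma 5.1.** *Assume randomized ETH, and fix $r\ge1$ and $\delta\in(0,1)$. For rational tensors with $\|\mathcal A\|_F=1$, no randomized polynomial time algorithm distinguishes $\eta_1(\mathcal A;1)=0$ from $\eta_1(\mathcal A;r)\ge1-\delta$.*

**Proof.** Start from a formula given by (P1), with $m$ large.

*Step 1: encoding.* Put $T=8d+1$. Represent each variable $z$ as the sum modulo 2 of $T$ bits $z_i$, called shares. Consider a clause on $z,z',z''$. Let $a_i=z_i$, flipping one fixed $a_i$ if necessary so that $\sum_ia_i=1$ exactly when the first literal is false. Define $a'_j$ and $a''_k$ likewise. The clause holds exactly when $\sum_{i,j,k}a_ia'_ja''_k=0$ modulo 2.

Attach to the clause a copy of the 6-regular torus graph $\mathbb Z_T^3$, with one bit on each edge. At the site $(i,j,k)$, require the six edge bits to sum to the charge $a_ia'_ja''_k$. On a connected graph, such parity equations are solvable exactly when the total charge is zero. The number of solutions is then independent of the charges.

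A *label* of a site assigns values to its three shares and six edge bits so that its equation holds. There are $256$ labels per site and $\nu=mT^3$ sites. Two labelled sites *conflict* if they give different values to some bit. Each site has bits in common with $O(1)$ sites.

Suppose that the formula is unsatisfiable, and let $\lambda,\lambda'$ be two labellings of all sites. Give each bit a value that it receives somewhere under $\lambda'$. In each violated clause, some site equation fails, so the $\lambda$-label of that site disagrees with these values. Hence there are at least $\gamma m$ pairs $(v,v')$ for which $(v,\lambda_v)$ and $(v',\lambda'_{v'})$ conflict.

*Step 2: local distributions.* Suppose that the formula is satisfiable, and fix a satisfying assignment. Choose its shares uniformly, and then choose the edge bits uniformly among the solutions. This defines a random labelling $\lambda$ without conflicts.

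Let $U$ contain at most 8 sites of each torus. In each torus, enclose these sites in the box $I\times I'\times I''$ formed by their coordinates. The complement of the box is a union of coordinate planes in all three directions, so it is connected. Every solution of the equations inside the box therefore has the same number of extensions. Given the shares, the edge bits meeting the box are thus uniform among the solutions of those equations.

Altogether, the boxes involve at most $8d<T$ shares of each variable. These shares are independent and uniform. Hence the law of $\lambda|_U$ does not depend on the satisfying assignment. It can be computed from the formula alone by enumerating $O(|U|)$ bits.

*Step 3: a matrix.* Put $h=\lceil\sqrt\nu\log\nu\rceil$, $\mathbb H=(\mathbb C^\nu\otimes\mathbb C^{256})^{\otimes h}$ and
$$\phi_\lambda=\nu^{-1/2}\sum_ve_v\otimes e_{\lambda_v}.$$
Let $\mathscr T$ be the set of $h$-tuples of sites that use each torus at most twice. It omits a fraction at most $h^3/m^2=o(1)$ of all tuples. Let $\xi_\lambda$ be the normalized restriction of $\phi_\lambda^{\otimes h}$ to $\mathscr T$, and set
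$$\rho=\mathbb E\,(\xi_\lambda\otimes\xi_\lambda)(\xi_\lambda\otimes\xi_\lambda)^*.$$
Each nonzero entry is $|\mathscr T|^{-2}$ times a probability covered by Step 2. We compute the rational matrix $\rho$ by that rule, whether or not the formula is satisfiable. This takes time $2^{O(h\log\nu)}$.

*Step 4: a test.* Measuring a unit vector $\phi$ with orthogonal projectors that sum to $I$ means drawing the projector $P$ with probability $\|P\phi\|^2$. Let $e\in\mathbb C^\nu$ and $f\in\mathbb C^{256}$ be the constant unit vectors. In one register, call the projector onto $e\otimes f$ *plus*, and the projector onto $e^\perp\otimes f$ *minus*.

Let $M_1$ be the projector on $\mathbb H$ for the event that no register gives minus and at least $h/512$ give plus. Let $M_2$ project onto the coordinate vectors whose $h$ labelled sites have no conflict. Put
$$M=\tfrac14(M_1+M_2)\otimes I+\tfrac12M_3.$$
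This operator is separable, and $0\preceq M\preceq I$.

In the satisfiable case, $\phi_\lambda$ never gives minus and gives plus with probability $1/256$. The vector $\phi_\lambda^{\otimes h}$ is fixed by $M_2$, and two copies of it are fixed by $M_3$. Since $\|\xi_\lambda-\phi_\lambda^{\otimes h}\|=o(1)$, we obtain $\operatorname{tr}(M\rho)=1-o(1)$.

In the unsatisfiable case, let $\phi=\phi_1\otimes\dots\otimes\phi_h$ have unit factors and satisfy $\phi^*M_1\phi>1/2$. The probabilities $p_a^\pm$ of plus and minus in register $a$ then satisfy
$$\sum_ap_a^+\ge h/1024,\qquad\sum_ap_a^-<1.$$
So $\Omega(h)$ registers have $p_a^+\ge2^{-11}$ and $p_a^-\le h^{-1/2}$.

For such a register, $(I\otimes f^*)\phi_a=ce+z$ with $|c|^2\ge2^{-11}$ and $\|z\|^2\le h^{-1/2}$. At all but $o(\nu)$ sites, this vector has squared modulus at least $2^{-13}/\nu$. At each of those sites, the most likely label occurs in a coordinate measurement with probability at least $2^{-21}/\nu$. Discard outcomes at random so that each of these labelled sites is retained with probability exactly $2^{-21}/\nu$, and nothing else is retained.

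Let $X$ count the pairs of these registers whose retained outcomes conflict. By Step 1, a given pair conflicts with probability $\Theta(1/\nu)$. Two pairs sharing one register both conflict with probability $O(1/\nu^2)$, and disjoint pairs are independent. Hence
$$\mathbb EX=\Theta(h^2/\nu)\to\infty,\qquad\operatorname{Var}X\le\mathbb EX+O(h^3/\nu^2).$$
Chebyshev's inequality gives $\phi^*M_2\phi=o(1)$.

Thus the quadratic form of $(M_1+M_2)/2$ is at most $3/4$ on every unit vector $\phi_1\otimes\dots\otimes\phi_h$. It is at most $3/4+\sqrt\zeta$ on a unit vector having squared overlap $1-\zeta$ with one of them. Use this bound when $\zeta\le1/64$, and (P2) otherwise. It follows that $\omega(M)\le1-c_0$ for an absolute constant $c_0>0$.

*Step 5: the tensor.* Fix $\ell$ with $r(1-c_0)^\ell\le(\delta/4)^2$. Declare the formula unsatisfiable unless
$$\rho\succeq0,\qquad\operatorname{tr}\rho=1,\qquad\big(\operatorname{tr}(M\rho)\big)^\ell\ge(1-\delta/4)^2.$$
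Otherwise, write $\rho^{\otimes\ell}=\sum_iu_iu_i^T$ with rational vectors $u_i$. This can be done by an $LDL^T$ factorization, because $p/q=pq/q^2$ and the binary expansion of $pq$ expresses it as a sum of $O(\log(2pq))$ squares.

Regard the $u_i\in\mathbb H^{\otimes\ell}\otimes\mathbb H^{\otimes\ell}$ as the horizontal slices of $\mathcal A$. Then $\|\mathcal A\|_F=1$. Matrices with the same Gram matrix differ by an isometry after padding with zero rows. Therefore, up to zero slices, the families $(w_l)$ obtainable by a mode-1 transform are exactly those with $\sum_lw_lw_l^*=\rho^{\otimes\ell}$.

In the satisfiable case, the definition of $\rho$ provides such a family of rank one matrices. Hence $\eta_1(\mathcal A;1)=0$.

In the unsatisfiable case, let $G=(M^{\otimes\ell})^{1/2}$. By the SVD and (P2), a matrix $z$ of rank at most $r$, regarded as a vector, satisfies
$$\|Gz\|\le(1-c_0)^{\ell/2}\|z\|_*\le(\delta/4)\|z\|_F.$$
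Split each $w_l$ into its rank $r$ truncation and the remainder. For every transform $L$, this gives
$$1-\delta/4\le\Big(\sum_l\|Gw_l\|^2\Big)^{1/2}\le\delta/4+\sqrt{E_1(\mathcal A;L,r)}.$$
Thus $\eta_1(\mathcal A;r)\ge1-\delta$. The reduction takes time $2^{O(h\log\nu)}=2^{o(m_0)}$, which proves the lemma. ∎

**Theorem 5.1.** *Assume randomized ETH, and fix the ranks.*

(i) *Let $C,c,\varepsilon\ge0$ be constants with $c+\varepsilon<1$. No randomized polynomial time algorithm finds, for every $\mathcal A$, a transform with*
$$\mathbb E\,E_1(\mathcal A;L,r_1)\le C\eta_1+c\min\{\eta_2,\eta_3\}+\varepsilon\|\mathcal A\|_F^2.$$

(ii) *Let $\alpha_{\max}<1$ and $1\le\kappa<1/(1-\alpha_{\max})$. For sufficiently small $\varepsilon$, no such algorithm achieves expected value $\kappa\,\mathrm{OPT}+\varepsilon\|\mathcal A\|_F^2$ in (2) for every $\mathcal A$. In particular, the factor in Theorem 3.2 is optimal when $\alpha_{\max}\ge1/2$.*

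**Proof.** Let $\|\mathcal A\|_F=1$ and $\eta_1(\mathcal A;1)=0$. An algorithm as in (i) would give $\mathbb EE_1\le c+\varepsilon<1$.

For (ii), let $\alpha_1=\alpha_{\max}$. Since $E_u\ge\eta_u$ and $\mathrm{OPT}\le1-\alpha_1$, we would have
$$\alpha_1\mathbb EE_1\le(\kappa-1)(1-\alpha_1)+\varepsilon<\alpha_1$$
for small $\varepsilon$.

In both cases, $\mathbb EE_1\le1-2\delta$ for a constant $\delta>0$. By Markov's inequality, a constant number of runs finds a transform with $E_1<1-3\delta/2$ with probability at least $2/3$. No such transform exists when $\eta_1(\mathcal A;r_1)\ge1-\delta$. This contradicts Lemma 5.1. ∎

## 6 Conclusion

We have shown that low tubal rank in a second mode makes transform learning tractable. For fixed ranks and additive accuracy, tight frames within a factor $2$ of the equally weighted multi-tubal optimum can be computed in randomized polynomial time for every tensor. Under randomized ETH, the underlying bound for each mode has the best possible coefficient, and no comparable guarantee exists for one mode alone. The same structure allows approximate completion of incoherent tensors from logarithmically many slices.

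Three questions remain open. The first is whether the output can be made square, possibly at a larger rank. The second is whether the exponent of $n$ can be made independent of the ranks and the accuracy. The third is the best factor for three equal weights, which under randomized ETH lies between $3/2$ and $2$.
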